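# Uncertainty Quantification beyond the Quadratic Barrier for Online Learning with Controlled Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study statistical inference for online learning algorithms that generate their own data: each observation is a step of a Markov chain whose kernel depends on the current parameter. With $d$ parameters and $n$ observations, the averaged iterate can have a bias of order $d/n$, which invalidates the usual confidence intervals once $d\gg\sqrt n$. Earlier corrections of this bias require independent data, and the sequential case was left open. We derive an expansion of the trajectory in powers of $d/t$, followed by an asymptotically Gaussian term. Fitting a polynomial in the step size to a single run then removes the bias. Under smoothness of order $s$, the resulting estimator has error $O(n^{-1/2}+(d/n)^{s/2})$. When $d=o(n^{1-1/s})$, it is asymptotically normal with the classical Polyak–Ruppert variance, and the residuals of the fit give a confidence interval. A matching lower bound holds for every adaptive procedure, even when the update and the target are linear. For linear TD learning and weakly greedy softmax SARSA, we obtain root-$n$ intervals from one trajectory with $d=n^{1-\delta}$ features, for every $\delta>0$.

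## 1 Introduction

Many learning algorithms are trained on data that they help to produce. Temporal difference (TD) learning [27] reads consecutive states of one Markov trajectory. SARSA [24] also selects its actions with the parameter that it is learning, and in performative prediction the deployed model shifts the population that supplies the next sample [14]. When the number $d$ of parameters is fixed, the averaged iterates of such algorithms satisfy a central limit theorem [22, 7, 5].

When $d$ grows with the number $n$ of observations, the resulting intervals can fail. A bias of order $d/n$ competes with a standard deviation of order $n^{-1/2}$, and it dominates when $d^2\gg n$. This is the *quadratic barrier* [23, 16]. Lin, Su, Mou, Ding and Wainwright [16] showed that, for independent observations, the jackknife remains valid while $d^{3/2}\ll n$. They left open the debiasing of sequentially collected data.

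We solve this problem for data collected by the recursion
$$Z_{t+1}\sim P_{\theta_t}(Z_t,\cdot),\qquad \theta_{t+1}=\Pi\big(\theta_t-\eta_tH(\theta_t,Z_{t+1})\big),\qquad \eta_t=\frac ct, \tag{1.1}$$
where $\Pi$ projects onto a ball. The target is $f(\theta^*)$, where $\theta^*$ is the equilibrium of the recursion and $f$ is a known smooth function. We have two aims: to describe the error of $f(\theta_t)$ to high order when $d$ is close to $n$, and to obtain a confidence interval without collecting further data.

Our main result is Theorem 3.1. If the model has $s$ derivatives and $k=\lceil s/2\rceil-1$, it shows that, in the sense of weighted averages over $t$,
$$f(\theta_t)\approx f(\theta^*)+b_1\frac{cd}{t}+\dots+b_k\Big(\frac{cd}{t}\Big)^k+\text{martingale noise},$$
with bounded deterministic coefficients $b_j$. For $d=n^{\alpha}$, the $j$-th term has order $n^{j(\alpha-1)}$. Thus more and more deterministic terms precede the Gaussian one as $\alpha\to1$.

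The coefficients are unknown, but the dependence on $t$ is known. We therefore regress $f(\theta_t)$ on $1,t^{-1},\dots,t^{-k}$ and report the intercept. Theorem 3.3 shows that this gives root-$n$ inference for $d=o(n^{1-1/s})$, with no increase in asymptotic variance. Theorem 3.4 shows that no procedure can improve the exponent. The method needs only a few running sums, and it does not estimate a Jacobian, a transition kernel or a mixing time.

There is a large literature on bias correction with independent data. Besides [16], Chang, Kuchibhotla and Rinaldo [4] reach $d\ll n^{2/3}$ in misspecified linear regression. The rate $n^{-1/2}+(d/n)^{s/2}$ is known for smooth functionals of a Gaussian mean [21, 12]. Li and Giessing [15] study inference along algorithmic trajectories for high-dimensional estimating equations. Resampling corrections evaluate one sample at several parameter values. In (1.1), however, an observation drawn under $\theta_t$ is not a sample from the law attached to another parameter. Some structure on the data collection is also necessary, since arbitrary adaptivity can inflate the error of one coordinate by a factor $\sqrt d$ [17].

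For Markovian data, the closest results are of two kinds. The first kind consists of Gaussian approximations and error bounds for linear recursions driven by a fixed chain [19, 25, 29]. These do not remove the bias of order $d/n$, which by Proposition 3.6 is already present in linear TD learning. The second kind consists of step-size expansions of the bias and Richardson–Romberg extrapolation [6, 10, 1], which are not aimed at growing dimension. That method preserves the variance by running several step sizes on the same data, and feedback makes this impossible. With independent data for each run, the two-level method has five times the variance of one run [11]. Extrapolation in the iteration count of a single run appears in optimization in [2]. We know of no earlier root-$n$ inference result for controlled Markovian data with $d\gg\sqrt n$.

Three difficulties arise in the proof. The first is that feature vectors have length $\sqrt d$ and persist for several steps. The usual uniform bounds on Poisson equations [3] then lose powers of $d$. We instead measure vectors in a norm that depends on the state of the chain.

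The second is that one application of the Poisson equation leaves an error of relative size $d\eta_t$, which is the bias itself. We therefore iterate the perturbed test function method [13]. This requires perturbing the stationary law to all orders, a technique due to Schweitzer [26] and combined with Poisson equations for slowly varying chains in [8]. Our version has to be uniform in the dimension.

The third is that the nonlinear dynamics must be followed to order $s$ with dimension-free constants. We do this with a backward recursion on polynomials.

Section 2 states the model and the estimator, and Section 3 states the results. Section 4 proves leading order bounds, Section 5 the expansion, Section 6 the limit theorem and Section 7 the lower bound. Appendix A treats the Poisson equation, and Appendix B treats the reinforcement learning examples.

## 2 The Controlled Markov Chain Model and Assumptions

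Fix an integer $s\ge3$ and a number $M\ge2$, and set $q=4s$ and $k=\lceil s/2\rceil-1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. **The letter $K$ denotes a quantity of the form $M^{a}$, where $a$ depends only on $s$ and may change from line to line.**

The model consists of the following measurable objects:

- a ball $\Theta=\{\theta\in\mathbb R^d:|\theta|\le r_0\}$ with $r_0\le M$, and the projection $\Pi$ onto it;
- Markov kernels $P_\theta(z,dz')=\kappa(\theta,z,z')R(z,dz')$ on a space $\mathcal Z$, where $R$ is a reference kernel;
- an update $H:\Theta\times\mathcal Z\to\mathbb R^d$ and a function $f:\Theta\to\mathbb R$.

The process (1.1) starts from an arbitrary point $(\theta_1,Z_1)$, and $\mathcal F_t$ is its natural filtration.

**Assumption 2.1 (mixing).** Each $P_\theta$ has an invariant law $\pi_\theta$, and $d_{TV}(P_\theta^t(z,\cdot),\pi_\theta)\le Me^{-t/M}$ for all $\theta,z,t$.

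**Assumption 2.2 (directional moments).** There are norms $|\cdot|_z$ on $\mathbb R^d$, measurable in $z$, with $|v|\le|v|_z\le M\sqrt d\,|v|$. For $Q=R$ and for every $Q=P_\theta$,
$$\Big(\int|v|_{z'}^q\,Q(z,dz')\Big)^{1/q}\le\Big(1-\frac1M\Big)|v|_z+M|v|. \tag{2.1}$$

The typical case is $|v|_z=|v|+|\langle v,\phi(z)\rangle|$, where the feature $\phi(z)$ has length of order $\sqrt d$. Condition (2.1) says that its projection on a fixed direction relaxes to order one. We put $G(\theta,z)=1+|\theta|_z$.

**Assumption 2.3 (smoothness).** The maps $H,\kappa,f$ are $C^s$ in $\theta$. For $0\le j\le s$, the operator norm of $\nabla^jf$ is at most $M$, and
$$|\langle v_0,\nabla^jH(\theta,z)[v_1,\dots,v_j]\rangle|\le MG(\theta,z)\prod_{i=0}^j|v_i|_z,\qquad |\nabla^j\kappa(\theta,z,z')[v_1,\dots,v_j]|\le M\prod_{i=1}^j|v_i|_{z'}.$$

**Assumption 2.4 (stability).** The mean field $h(\theta)=\int H(\theta,z)\pi_\theta(dz)$ has a zero $\theta^*$ with $|\theta^*|\le r_0-1/M$, and $\langle h(\theta),\theta-\theta^*\rangle\ge|\theta-\theta^*|^2/M$ on $\Theta$.

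For a bounded function $U(\theta,z)$, define
$$PU(\theta,z)=\int U(\theta,z')P_\theta(z,dz'),\qquad \bar U(\theta)=\int U(\theta,z)\pi_\theta(dz),\qquad \nu_U=\sum_{i\ge1}(P^iU-\bar U).$$
These satisfy the Poisson equation
$$P(U+\nu_U)=\bar U+\nu_U. \tag{2.2}$$
With $\nu=\nu_H$, it follows that
$$\xi_{t+1}=(H+\nu)(\theta_t,Z_{t+1})-h(\theta_t)-\nu(\theta_t,Z_t)$$
is a martingale difference.

Lemma 4.1 below shows that $h$ is $C^s$. Put $A=\nabla h(\theta^*)$ and $v_*=A^{-\top}\nabla f(\theta^*)$. Assumption 2.4 gives $\langle Ax,x\rangle\ge|x|^2/M$, so $|v_*|\le M^2$. The classical asymptotic variance of the averaged iterate is
$$\sigma^2=\sum_{i\in\mathbb Z}\mathbb E\big[\langle v_*,H(\theta^*,\tilde Z_0)\rangle\langle v_*,H(\theta^*,\tilde Z_i)\rangle\big],$$
where $(\tilde Z_i)$ is the stationary chain with kernel $P_{\theta^*}$.

**The estimator.** Let $T=\lceil n/c\rceil$. Regress $f(\theta_t)$ on $1,t^{-1},\dots,t^{-k}$ by ordinary least squares over $T\le t\le n$. Let $\hat f$ be the intercept and $\mathrm{res}_t$ the residuals. For a fixed integer $B\ge1$, let $\omega_i(x)=\sqrt2\cos(\pi ix)$ and
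$$\hat\sigma^2=\frac1{Bn}\sum_{i=1}^B\Big(\sum_{t=T}^n\omega_i(t/n)\,\mathrm{res}_t\Big)^2 .$$
Studentization by cosine transforms is standard in time series analysis [20].

## 3 Main Results

We begin with the expansion. It holds for arbitrary signed weights.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold, and let $c\ge K$ and $n\ge Kc^2d$. There are numbers $b_1,\dots,b_k$ with $|b_j|\le K$, depending only on $c$ and the model, with the following property. Let $\omega:[0,1]\to[-1,1]$ be $1$-Lipschitz, and let $w_T,\dots,w_n$ be deterministic with $\sum_tw_t^2\le1/n$. Then*
$$\sum_{t=T}^nw_tf(\theta_t)=\sum_{t=T}^nw_t\Big[f(\theta^*)+\sum_{j=1}^kb_j\Big(\frac{cd}t\Big)^j\Big]-\frac1n\sum_{t=T}^n\omega(t/n)\langle v_*,\xi_{t+1}\rangle+\mathcal E,$$
*where*
$$\mathbb E|\mathcal E|\le K\bigg[\Big(\sum_{t=T}^n\Big(w_t-\frac{\omega(t/n)}n\Big)^2\Big)^{1/2}+\frac1{\sqrt{cn}}+\frac{c^2\sqrt d}n+\Big(\frac{c^2d}n\Big)^{s/2}\bigg].$$

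**Remark 3.2.** The coefficients $b_j$ collect the effects of curvature, of the memory of the chain, and of the feedback from $\theta_t$ to the kernel. The bias is largest early in the run. A small change to the early weights therefore cancels it, which is why the correction costs no variance when $c\to\infty$.

### 3.1 Rates and confidence intervals

**Theorem 3.3.** *Let Assumptions 2.1–2.4 hold.*

*(a) If $c\ge K$ and $n\ge Kc^2d$, then*
$$\mathbb E|\hat f-f(\theta^*)|\le K\big[n^{-1/2}+c^2\sqrt d/n+(c^2d/n)^{s/2}\big].$$
*For fixed $M$ and $c$, this is $O(n^{-1/2}+(d/n)^{s/2})$.*

*(b) There is $a=a(s)$ such that the following holds. Let the model, $d$, $M$ and $c$ depend on $n$, with*
$$\sigma\ge1/M,\qquad c\ge M^a,\qquad c\to\infty,\qquad c^5d=o(n^{1-1/s}).$$
*Then $\sqrt n(\hat f-f(\theta^*))/\sigma$ converges in law to $\mathcal N(0,1)$, and $\sqrt n(\hat f-f(\theta^*))/\hat\sigma$ converges to Student's law with $B$ degrees of freedom.*

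If $M$ is bounded, part (b) covers every sequence $d=o(n^{1-1/s})$, by letting $c$ grow slowly enough.

### 3.2 Optimality

The next result shows that feedback alone forces this restriction. Its update and target are linear. Without feedback the problem would be to estimate one coordinate of a mean, which is possible at rate $n^{-1/2}$ in every dimension.

**Theorem 3.4.** *Let $\mathcal Z=\{-1,1\}^d$, $r_0=1$ and $H(\theta,z)=\theta-z$, and let $f$ be the first coordinate. There are $M$ and $c_s>0$, depending only on $s$, such that the following holds for $d\le n$. Consider any procedure that chooses $\theta_1,\dots,\theta_n\in\Theta$ adaptively, possibly at random, observes $Z_{t+1}\sim P_{\theta_t}(Z_t,\cdot)$, and returns $\tilde f$. For some family $(P_\theta)$ satisfying Assumptions 2.1–2.4,*
$$\mathbb P\Big(|\tilde f-f(\theta^*)|\ge c_s\big(n^{-1/2}+(d/n)^{s/2}\big)\Big)\ge\frac14 .$$

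### 3.3 Temporal difference learning and SARSA

Consider a Markov decision process with a finite action set $\mathcal A$, transition kernel $\mathsf T$, rewards $|r(x,a)|\le1$, discount $\gamma$ and features $\phi(x,a)\in\mathbb R^d$. Actions are drawn from $\varpi_\theta(a|x)\propto\exp(\beta\langle\phi(x,a),\theta\rangle)$. SARSA is the recursion (1.1) with $z=(x,a,x',a')$ and
$$H(\theta,z)=\phi(x,a)\big(\langle\phi(x,a)-\gamma\phi(x',a'),\theta\rangle-r(x,a)\big).$$
TD(0) is the case $|\mathcal A|=1$.

**Corollary 3.5.** *Let $M_0\ge2$ and $r_0=2M_0^3$, and assume the following.*

1. *$|\mathcal A|\le M_0$, $\gamma\le1-1/M_0$ and $|\phi|\le M_0\sqrt d$.*
2. *Under each $\varpi_\theta$, the state-action chain satisfies Assumption 2.1 with constant $M_0$, and $\mathbb E[\phi\phi^\top]\succeq I/M_0$ in stationarity.*
3. *For some integer $\tau\le M_0$, from every initial state and under every history-dependent policy, $\|\max_a|\langle v,\phi(x_\tau,a)\rangle|\|_q\le M_0|v|$ for all $v$.*

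*There is $a=a(s)$ such that Assumptions 2.1–2.4 hold with $M=M_0^a$ whenever $0\le\beta\le M_0^{-a}$. For TD(0), it suffices that the moment bound in 3 hold in stationarity, after replacing $M_0$ by $O(sM_0\log(M_0d))$.*

*In particular, suppose $d\le n^{1-\delta}$ and $s>1/\delta$, and suppose that $M_0$, $|u|$ and $1/\sigma$ are polylogarithmic in $n$. Then Theorem 3.3(b) applies to $f(\theta)=\langle u,\theta\rangle$ with $c=n^{(\delta-1/s)/6}$.*

A bound on the sensitivity of the policy is the usual condition for convergence of SARSA [18]. Here it has no explicit dependence on $d$. Finally, the correction is needed even for TD(0).

**Proposition 3.6.** *For every $\gamma\in[0,1)$ there are TD(0) problems in each dimension $d$ that satisfy Assumptions 2.1–2.4 with $s=3$ and $M$ independent of $d$, and have the following property. Let $f$ be the first coordinate, and let $\bar f$ be the plain average of $f(\theta_t)$ over $T\le t\le n$. For fixed large $c$ and $\sqrt n\ll d\ll n$, the quantity $(n/d)(\bar f-f(\theta^*))$ converges in probability to a strictly negative constant.*

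## 4 Leading Order Convergence

Throughout the proofs we write
$$\Delta_t=\theta_t-\theta^*,\qquad \varepsilon_t=d\eta_t,\qquad G_t=G(\theta_t,Z_{t+1}),\qquad \lambda=\frac c{2M},\qquad t_0=\lceil K_0cd\rceil .$$
Here $K_0\ge4$ is a constant of the form $K$. It is chosen so that $\varepsilon_t$ is small for $t\ge t_0/4$, in terms of constants that do not themselves depend on $K_0$. We assume $\lambda\ge4s$ and $t_0\le T$, as the hypotheses of Theorem 3.1 allow. Note that $\eta_t\le\varepsilon_t$ and $\varepsilon_{t_0}\ge1/K$.

### 4.1 Preliminary bounds

The Poisson equation preserves bounds in the norms $|\cdot|_z$. The proof of the next lemma is in Appendix A and does not use Assumption 2.4.

**Lemma 4.1.** *Let $a,b,r\ge0$ be integers with $r\le s$ and $a+b+r\le2s$, and fix $u_1,\dots,u_b\in\mathbb R^d$. Let $U(\theta,z)$ be scalar and $C^r$ in $\theta$, with*
$$|\nabla^jU(\theta,z)[v_1,\dots,v_j]|\le G(\theta,z)^a\prod_{i=1}^b|u_i|_z\prod_{i=1}^j|v_i|_z,\qquad 0\le j\le r.$$
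*Then $PU$, $\nu_U$ and $\bar U$ are $C^r$. The first two satisfy the same bounds up to a factor $K$, and $|\nabla^j\bar U[v_1,\dots,v_j]|\le K\prod|u_i|\prod|v_i|$.*

In particular, the derivatives of $h$ up to order $s$ have operator norm at most $K$, and $\nu$ satisfies the bounds of $H$ up to a factor $K$.

Assumptions 2.2 and 2.3 give $|H|\le K\sqrt d\,G$ and $G\le K\sqrt d$. Hence
$$|\theta_{t+1}-\theta_t|\le\eta_t|H(\theta_t,Z_{t+1})|\le K\eta_t\sqrt d\,G_t\le K\varepsilon_t,\qquad |\theta_{t+1}-\theta_t|_{Z_{t+1}}\le K\varepsilon_tG_t. \tag{4.1}$$
It follows that $G(\theta,Z_{t+1})\le(1+K\varepsilon_t)G_t$ on the segment from $\theta_t$ to $\theta_{t+1}$.

**Lemma 4.2.** *For $t_0\le t\le u$ we have $\prod_{i=t}^{u-1}(1-\eta_i/(2M))\le(t/u)^\lambda$. For $0\le\alpha\le s$, the matrix*
$$S(t,u)=\eta_t\Big(\frac{t+1}u\Big)^\lambda\Big(\frac{\varepsilon_t}{\varepsilon_u}\Big)^\alpha\mathbf 1\{t_0\le t<u\}$$
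*has row and column sums at most $K$. It therefore has norm at most $K$ on $\ell^1$ and on $\ell^2$.*

*Proof.* The first claim follows from $1-\lambda/i\le e^{-\lambda/i}$. Since $t\ge t_0\ge\lambda$, we have $S(t,u)\le3(c/t)(t/u)^{\lambda-\alpha}$. Comparison with integrals bounds both sums by $3c/(\lambda-\alpha-1)\le12M$. The $\ell^2$ bound is Schur's test. ∎

### 4.2 Analysis of the directional moments

The iterate $\theta_t$ is correlated with $Z_t$. The next lemma shows that this does not produce a factor $\sqrt d$.

**Lemma 4.3.** *Let $t\ge t_0$. Then $\|G(\theta_t,Z_t)\|_q+\|G_t\|_q\le K$. If $U:\Theta\to\mathbb R^d$ is Lipschitz and $1\le a\le q$, then*
$$\big\||U(\theta_t)|_{Z_t}\big\|_a+\big\||U(\theta_t)|_{Z_{t+1}}\big\|_a\le K\big(\||U(\theta_t)|\|_a+\mathrm{Lip}(U)\,\varepsilon_t\big).$$

*Proof.* Put $g_i=\|G(\theta_i,Z_i)\|_q$. Applying (2.1) conditionally on $\mathcal F_i$ gives $\|G_i\|_q\le(1-1/M)g_i+K$. For $i\ge t_0/4$ and $K_0$ large, (4.1) then gives
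$$g_{i+1}\le(1+K\varepsilon_i)\|G_i\|_q\le\Big(1-\frac1{2M}\Big)g_i+K.$$
We always have $g_i\le K\sqrt d$, and $t_0/4\ge d$. Thus $g_i+\|G_i\|_q\le K$ for $i\ge t_0/2$.

Let $D=\||U(\theta_t)|\|_a+\mathrm{Lip}(U)\varepsilon_t$ and $x_i=\||U(\theta_i)|_{Z_i}\|_a$. For $t/2\le i<t$, (4.1) gives
$$\||U(\theta_i)|\|_a\le K(t-i)D,\qquad \big\||U(\theta_{i+1})-U(\theta_i)|_{Z_{i+1}}\big\|_a\le KD.$$
By (2.1), $x_{i+1}\le(1-1/M)x_i+K(t-i)D$. Also $x_{\lceil t/2\rceil}\le K\sqrt d\,tD\le Kt^{3/2}D$. Iterating yields $x_t\le KD$. One more application of (2.1) gives the bound at $Z_{t+1}$. ∎

The definition of $\xi_{t+1}$ gives
$$|\langle x,\xi_{t+1}\rangle|\le K\big(G_t|x|_{Z_{t+1}}+G(\theta_t,Z_t)|x|_{Z_t}\big). \tag{4.2}$$
Consequently $\|\langle x,\xi_{t+1}\rangle\|_4\le K|x|$ for deterministic $x$ and $t\ge t_0$.

### 4.3 Convergence of the iterates

**Proposition 4.4.** *For $t\ge t_0$ we have $\mathbb E|\Delta_t|^{2s}\le K\varepsilon_t^s$.*

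*Proof.* Let $V(\theta)=|\theta-\theta^*|^{2s}$ and $Y=\langle\nabla V,\nu\rangle$. Put $u_t=\mathbb EV(\theta_t)$, $y_t=\mathbb EY(\theta_t,Z_t)$ and
$$X_t=(|\Delta_t|^2+\varepsilon_t)^{s-1}\big(G(\theta_t,Z_t)+G_t+|\Delta_t|_{Z_t}+|\Delta_t|_{Z_{t+1}}\big)^3 .$$
Since $3s\le q$, Lemma 4.3 and Hölder's inequality give $\mathbb EX_t\le K(u_t+\varepsilon_t^s)^{1-1/s}$.

Projection does not increase $V$. Taylor's formula and (4.1) therefore give
$$V(\theta_{t+1})\le V(\theta_t)-\eta_t\langle\nabla V(\theta_t),H(\theta_t,Z_{t+1})\rangle+K\eta_t\varepsilon_tX_t .$$
Since $\nabla V(\theta_t)=2s|\Delta_t|^{2s-2}\Delta_t$, we also have
$$|Y(\theta_t,Z_t)|+|Y(\theta_t,Z_{t+1})|\le KX_t,\qquad |Y(\theta_{t+1},Z_{t+1})-Y(\theta_t,Z_{t+1})|\le K\varepsilon_tX_t .$$
For the last bound, pair the increment of $\nabla V$ with $|\nu|\le K\sqrt d\,G_t$. Bound the increment of $\nu$ in the direction $\Delta_t$ using the last inequality of (4.1).

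By (2.2) and Assumption 2.4,
$$\mathbb E\langle\nabla V(\theta_t),H(\theta_t,Z_{t+1})\rangle\ge\frac{2s}Mu_t+y_t-\mathbb EY(\theta_t,Z_{t+1}).$$
Set $\tilde u_t=u_t-\eta_ty_t$. Using $\eta_t-\eta_{t+1}\le\eta_t\varepsilon_t$, we obtain
$$\tilde u_{t+1}\le\tilde u_t-\frac{2s\eta_t}Mu_t+K\eta_t\varepsilon_t\mathbb EX_t,\qquad |\tilde u_t-u_t|\le K\varepsilon_t\mathbb EX_t .$$
Young's inequality bounds $K\varepsilon_t\mathbb EX_t$ by $u_t/(2M)+K\varepsilon_t^s$, with a larger $K$. Hence
$$u_t\le2\tilde u_t+K\varepsilon_t^s,\qquad \tilde u_{t+1}\le\Big(1-\frac{\eta_t}{2M}\Big)\tilde u_t+K\eta_t\varepsilon_t^s .$$
Since $\tilde u_{t_0}\le K$, Lemma 4.2 gives $\tilde u_t\le K(t_0/t)^\lambda+K\varepsilon_t^s\le K\varepsilon_t^s$. ∎

## 5 The Higher Order Expansion

### 5.1 Polynomial test functions and their correctors

Let $\mathcal P$ be the space of polynomials of degree at most $s-1$. Write $p\in\mathcal P$ as $p(\theta)=\sum_jp_j(\theta-\theta^*)$, with $p_j$ homogeneous of degree $j$. Define
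$$|p_j|=\sup_{|x|\le1}|p_j(x)|,\qquad \|p\|=\sum_{j\ge1}\varrho^j|p_j|.$$
This seminorm ignores constants. Let $Lp$ be the Taylor polynomial of degree $s-1$ of $\langle\nabla p,h\rangle$ at $\theta^*$.

**Lemma 5.1.** *One can choose $\varrho\in[1/K,1]$ so that, for $0<\eta\le1/K$,*
$$\|I-\eta A\|_{\rm op}\le1-\frac{2\eta}{3M},\qquad \|(I-\eta L)p\|\le\Big(1-\frac{2\eta}{3M}\Big)\|p\|.$$

*Proof.* We have $\|I-\eta A\|_{\rm op}\le1-\eta/M+K\eta^2\le1$. By polarization, the derivatives of $p_j$ on the unit ball have operator norm at most $K|p_j|$.

Split $L=L_0+L_1$, where $L_0p_j(x)=\langle\nabla p_j(x),Ax\rangle$. For $|x|\le1$,
$$(I-\eta L_0)p_j(x)=p_j((I-\eta A)x)+O(K\eta^2|p_j|).$$
Thus $\|(I-\eta L_0)p\|\le(1-\eta/M+K\eta^2)\|p\|$. The operator $L_1$ strictly raises the degree, so $\|L_1p\|\le K\varrho\|p\|$ with $K$ independent of $\varrho$. Choose $\varrho$ so that $K\varrho=1/(4M)$. ∎

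Fix $p$ with $\|p\|\le1$. Its derivatives of positive order are bounded by $K$ on the ball of radius $r_0+1$. We introduce three classes of functions of $(\theta,z)$.

- $\mathcal S_j$ consists of the scalar $C^{s-j}$ functions $u$ with $|\nabla^iu[v_1,\dots,v_i]|\le KG^{j+1}\prod_l|v_l|_z$ for $0\le i\le s-j$.
- $\mathcal V_j$ consists of the vector fields $U$ such that, for all $v_0$, the function $\langle v_0,U\rangle$ satisfies the same bounds with the additional factor $|v_0|_z$.
- $\mathcal D_j$ consists of the functions $\langle\nabla p,U\rangle+u$ with $U\in\mathcal V_j$ and $u\in\mathcal S_j$.

We have $H\in\mathcal V_0$. For $U\in\mathcal V_j$ and $i\le s-j$, the bound $|\cdot|_z\le M\sqrt d\,|\cdot|$ gives
$$d^{-1/2}\big|\nabla^iU[v_1,\dots,v_i]\big|+d^{-1}\big|\nabla^iU[v_1,\dots,v_i]\big|_z\le KG^{j+1}\prod_l|v_l|_z. \tag{5.1}$$
An unprojected step equals $\varepsilon_t\cdot(-H/d)$. We therefore define the Taylor coefficients
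$$J_i\Xi=\frac1{i!}\nabla^i\Xi\big[(-H/d)^{\otimes i}\big].$$

**Lemma 5.2.** *If $\Xi\in\mathcal D_j$, then $\nu_\Xi\in\mathcal D_j$, and the derivatives of $\bar\Xi$ up to order $s-j$ have operator norm at most $K$. Moreover $J_i\Xi\in\mathcal D_{j+i}$ for $1\le i\le s-j$.*

*Proof.* Write $\Xi=\langle\nabla p,U\rangle+u$. Since $\nabla p$ does not depend on $z$, we have $\nu_\Xi=\langle\nabla p,\nu_U\rangle+\nu_u$, and likewise for $\bar\Xi$. Lemma 4.1 applies with $a+b+r\le s+2$ and proves the first two claims.

Expand $J_i\Xi$ by Leibniz's rule. When no derivative falls on $\nabla p$, the second bound in (5.1), applied to $H$ and its derivatives, gives
$$\nabla^iU[(H/d)^{\otimes i}]\in\mathcal V_{j+i},\qquad \nabla^iu[(H/d)^{\otimes i}]\in\mathcal S_{j+i}.$$
Every other term has the form $\nabla^{l+1}p[(H/d)^{\otimes l},U']$ with $l\ge1$ and $U'\in\mathcal V_{j+i-l}$. By the first bound in (5.1), this term and its derivatives carry the factor $d^{-l/2}d^{1/2}\le1$. It therefore belongs to $\mathcal S_{j+i}$. ∎

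Since $p$ is a polynomial, we have the exact identity
$$p(\theta-\eta_tH)-p(\theta)=\eta_t\sum_{j=0}^{s-2}\varepsilon_t^j\,\chi_j,\qquad \chi_j=\frac{d^{-j}}{(j+1)!}\nabla^{j+1}p\big[(-H)^{\otimes(j+1)}\big]. \tag{5.2}$$
Here $\chi_0=-\langle\nabla p,H\rangle\in\mathcal D_0$. For $j\ge1$, (5.1) gives $\chi_j\in\mathcal S_j$, because $d^{(j+1)/2}\le d^j$.

For $0\le j\le k$, define recursively
$$\psi_j=\chi_j+\sum_{i=1}^jJ_i\Xi_{j-i},\qquad \Xi_j=\nu_{\psi_j}. \tag{5.3}$$
Both functions belong to $\mathcal D_j$ by Lemma 5.2. They are linear in $p$ and vanish when $p$ is constant. We write $\Xi_j[p]$ when the dependence matters.

For $1\le j\le k$, let $D_jp$ be the Taylor polynomial of degree $s-2j-1$ of $\bar\psi_j$ at $\theta^*$. Then $|D_jp(\theta^*)|+\|D_jp\|\le K\|p\|$. Set
$$\mathcal T_t=I-\eta_tL+\eta_t\sum_{j=1}^k\varepsilon_t^jD_j,\qquad C_t[p]=\eta_t\sum_{j=0}^k\varepsilon_t^j\,\Xi_j[p].$$
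For $K_0$ large and $t\ge t_0$, Lemmas 5.1 and 4.3 give
$$\|\mathcal T_tp\|\le\Big(1-\frac{\eta_t}{2M}\Big)\|p\|,\qquad \mathbb E|\Xi_j[p](\theta_t,Z_t)|\le K\|p\|. \tag{5.4}$$

### 5.2 The pre-limit equation

**Proposition 5.3.** *For $p\in\mathcal P$ and $t\ge t_0$,*
$$p(\theta_{t+1})+C_t[p](\theta_{t+1},Z_{t+1})=\mathcal T_tp(\theta_t)+C_t[p](\theta_t,Z_t)-\eta_t\langle\nabla p(\theta^*),\xi_{t+1}\rangle+\zeta_{t+1}+\rho_{t+1},$$
*where $\zeta_{t+1}$ is a martingale difference and*
$$\|\zeta_{t+1}\|_2\le K\eta_t\varepsilon_t^{1/2}\|p\|,\qquad \mathbb E|\rho_{t+1}|\le K\eta_t\varepsilon_t^{s/2}\|p\|.$$

*Proof.* Assume $\|p\|=1$. Put $y=\theta_t-\eta_tH(\theta_t,Z_{t+1})$ and $\Lambda=G_t+|\nabla p(\theta_t)|_{Z_{t+1}}$. Lemma 4.3 gives $\|\Lambda^{s+1}\|_2\le K$. By (4.1), on the segment from $\theta_t$ to $\theta_{t+1}$ we have
$$G(\theta,Z_{t+1})+|\nabla p(\theta)|_{Z_{t+1}}\le K\Lambda .$$
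Define $\rho'$ by
$$p(\theta_{t+1})+C_t[p](\theta_{t+1},Z_{t+1})=p(\theta_t)+\eta_t\sum_{j=0}^k\varepsilon_t^j(\psi_j+\Xi_j)(\theta_t,Z_{t+1})+\rho'. \tag{5.5}$$

*Case 1: $y\in\Theta$.* Then $\theta_{t+1}=y$. Use (5.2), and expand $\Xi_j(y,Z_{t+1})$ around $\theta_t$ to order $k-j$. The estimates in the proof of Lemma 5.2 bound its Taylor remainder by $K\varepsilon_t^{k+1-j}\Lambda^{k+3}$. By (5.3), the terms of order at most $k$ are exactly those displayed in (5.5). Since $k+3\le s+1$,
$$|\rho'|\le K\eta_t\varepsilon_t^{k+1}\Lambda^{s+1}.$$

*Case 2: $y\notin\Theta$.* Since $r_0\ge1/M$ and $|\langle\theta_t,H\rangle|\le KG_t^2$,
$$|y-\Pi y|=|y|-r_0\le\frac{|y|^2-|\theta_t|^2}{2r_0}\le K\eta_tG_t^2 .$$
Together with (5.2), this bounds $p(\theta_{t+1})-p(\theta_t)$ by $K\eta_t\Lambda^{s+1}$. The other terms in (5.5) satisfy the same bound, and hence so does $\rho'$. By (4.1) and the choice of $K_0$, this case requires $|\Delta_t|\ge1/(2M)$. By Proposition 4.4, it has probability at most $K\varepsilon_t^s$.

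As $k+1\ge s/2$, the two cases and the Cauchy–Schwarz inequality give $\mathbb E|\rho'|\le K\eta_t\varepsilon_t^{s/2}$.

By (2.2), the conditional mean of $(\psi_j+\Xi_j)(\theta_t,Z_{t+1})$ is $\bar\psi_j(\theta_t)+\Xi_j(\theta_t,Z_t)$. Replace $\bar\psi_0=-\langle\nabla p,h\rangle$ by $-Lp$, and $\bar\psi_j$ by $D_jp$ for $j\ge1$. The error is at most $K\eta_t\sum_j\varepsilon_t^j|\Delta_t|^{s-2j}$, whose mean is at most $K\eta_t\varepsilon_t^{s/2}$.

It remains to treat the centered parts. For $j\ge1$ they have $L^2$ norm at most $K\eta_t\varepsilon_t$. For $j=0$ the centered part is $-\eta_t\langle\nabla p(\theta_t),\xi_{t+1}\rangle$. Apply (4.2) and Lemma 4.3 with $U=\nabla p-\nabla p(\theta^*)$ and $a=4$. They show that replacing $\nabla p(\theta_t)$ by $\nabla p(\theta^*)$ costs a martingale difference of $L^2$ norm at most $K\eta_t\varepsilon_t^{1/2}$. ∎

### 5.3 Analysis of the deterministic terms

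**Lemma 5.4.** *Let $\mu_0(p)=p(\theta^*)$. There are linear functionals $\mu_1,\dots,\mu_k$ on $\mathcal P$, with $|\mu_j(p)|\le K\|p\|$, such that $\ell_t=\sum_{j=0}^k\varepsilon_t^j\mu_j$ satisfies*
$$|\ell_{t+1}(p)-\ell_t(\mathcal T_tp)|\le K\eta_t(\varepsilon_t^{k+1}+\eta_t)\|p\|,\qquad t\ge t_0.$$

*Proof.* Since $h(\theta^*)=0$, the operator $L$ maps $\mathcal P$ into $\mathcal P_0=\ker\mu_0$. For $j\le k$ we have $j/c\le1/(4M)$. By Lemma 5.1, $I-\eta(L-j/c)$ has norm at most $1-\eta/(3M)$ on $\mathcal P_0$ for small $\eta$. The Neumann series shows that $L-j/c$ has an inverse on $\mathcal P_0$ of norm at most $3M$.

We may therefore define $\mu_j$ recursively, vanishing on constants, by
$$\mu_j\circ(L-j/c)=\sum_{i=1}^j\mu_{j-i}\circ D_i. \tag{5.6}$$
For $j\ge1$ we have $\varepsilon_{t+1}^j-\varepsilon_t^j=-(j/c)\eta_t\varepsilon_t^j+O(K\eta_t^2)$. In $\ell_{t+1}-\ell_t\circ\mathcal T_t$, the coefficient of $\eta_t\varepsilon_t^j$ vanishes for $j=0$ because $\mu_0\circ L=0$, and for $1\le j\le k$ by (5.6). The remaining terms satisfy the stated bound. ∎

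### 5.4 Proof of Theorem 3.1

Let $F$ be the Taylor polynomial of degree $s-1$ of $f$ at $\theta^*$, and set $b_j=\mu_j(F)$. Put $w_t=0$ for $t<T$, and note that $\sum_t|w_t|\le1$. By Proposition 4.4, replacing $f$ by $F$ costs at most $K\varepsilon_T^{s/2}$ in $L^1$.

Define deterministic polynomials backwards in time by
$$g_{n+1}=0,\qquad g_t=w_tF+\mathcal T_tg_{t+1},\qquad t_0\le t\le n.$$
Let $W_t=\sum_{u\ge t}|w_u|(t/u)^\lambda$. By (5.4) and Lemma 4.2,
$$\|g_t\|\le KW_t,\qquad \|g_t-g_{t+1}\|\le K(|w_t|+\eta_tW_{t+1}).$$
For $0\le\alpha\le s$, the same lemma gives
$$\sum_t\eta_t\varepsilon_t^\alpha W_{t+1}\le K\varepsilon_T^\alpha,\qquad \sum_t(\eta_t\varepsilon_t^\alpha W_{t+1})^2\le\frac{K\varepsilon_T^{2\alpha}}n. \tag{5.7}$$
The case $\alpha=1$ includes $\sum_t\eta_t^2W_{t+1}\le K\eta_T$.

Apply Proposition 5.3 with $p=g_{t+1}$ and sum over $t_0\le t\le n$. With $a_t=\nabla g_t(\theta^*)$, we get
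$$\sum_tw_tF(\theta_t)=g_{t_0}(\theta_{t_0})-\sum_t\eta_t\langle a_{t+1},\xi_{t+1}\rangle+\mathcal B+\sum_t(\zeta_{t+1}+\rho_{t+1}),$$
where
$$\mathcal B=C_{t_0}[g_{t_0+1}](\theta_{t_0},Z_{t_0})+\sum_{t=t_0+1}^n\big(C_t[g_{t+1}]-C_{t-1}[g_t]\big)(\theta_t,Z_t).$$

*The remainders.* By (5.7) and the orthogonality of martingale differences, the last sum has $L^1$ norm at most $K(\varepsilon_T/n)^{1/2}+K\varepsilon_T^{s/2}$.

The numbers $\eta_t\varepsilon_t^j$ change by at most $K\eta_t^2$ in one step. Also $W_{t_0}+W_{t_0+1}\le K(t_0/T)^\lambda$. Hence (5.4) gives
$$\mathbb E|\mathcal B|\le K\eta_{t_0}W_{t_0+1}+K\sum_t\eta_t(|w_t|+\eta_tW_{t+1})\le K\eta_T .$$

*The deterministic term.* Evaluation at $\theta_{t_0}$ agrees with $\ell_{t_0}$ on constants. Therefore
$$|g_{t_0}(\theta_{t_0})-\ell_{t_0}(g_{t_0})|\le KW_{t_0}\le K\varepsilon_T^{s/2}.$$
Telescoping $\ell_t(g_t)$ and using Lemma 5.4 and (5.7), we find
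$$\Big|\ell_{t_0}(g_{t_0})-\sum_tw_t\ell_t(F)\Big|\le K(\varepsilon_T^{s/2}+\eta_T).$$
The quantity $\ell_t(F)$ is the bracket in the statement of the theorem.

*The martingale term.* Taking gradients at $\theta^*$ in the recursion for $g_t$ gives
$$a_t=w_t\nabla f(\theta^*)+(I-\eta_tA^\top)a_{t+1}+O(K\eta_t\varepsilon_tW_{t+1}).$$
Compare this with $\tilde a_{t+1}=t\,\omega(t/n)v_*/(cn)$, for which $\eta_t\tilde a_{t+1}=\omega(t/n)v_*/n$. Since $t\,\omega(t/n)$ has increments of size at most $2$,
$$\tilde a_t=\frac{\omega(t/n)}n\nabla f(\theta^*)+(I-\eta_tA^\top)\tilde a_{t+1}+O\Big(\frac K{cn}\Big),\qquad |\tilde a_{n+1}|\le\frac Kc .$$
Solving the recursion for the difference gives
$$\eta_t|a_{t+1}-\tilde a_{t+1}|\le K\sum_{u=t+1}^n\eta_t\Big(\frac{t+1}u\Big)^\lambda\Big(\Big|w_u-\frac{\omega(u/n)}n\Big|+\frac1{cn}+\eta_u\varepsilon_uW_{u+1}\Big)+\frac Kt\Big(\frac{t+1}{n+1}\Big)^\lambda .$$
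The last term has $\ell^2$ norm at most $K(cn)^{-1/2}$, and so does $(\omega(t/n)/n)_{t<T}$. By Lemma 4.2 and (5.7), the sequence $\eta_ta_{t+1}-\mathbf 1\{t\ge T\}\omega(t/n)v_*/n$ has $\ell^2$ norm at most
$$K\Big[\Big(\sum_{t=T}^n\Big(w_t-\frac{\omega(t/n)}n\Big)^2\Big)^{1/2}+\frac1{\sqrt{cn}}+\frac{\varepsilon_T}{\sqrt n}\Big].$$
By (4.2), the corresponding martingale satisfies the same bound in $L^2$.

The theorem follows on substituting $\varepsilon_T\le c^2d/n$ and $\eta_T\le c^2/n$. ∎

## 6 Asymptotic Normality

### 6.1 Analysis of the regression weights

Put $\omega_0=1$ and $\delta_c=c^{-1/2}\log c$. We identify $\omega_i$ with the vector $(\omega_i(t/n))_{T\le t\le n}$. Constants involving $\omega_1,\dots,\omega_B$ may depend on $B$.

**Lemma 6.1.** *There are deterministic vectors $w^0,\dots,w^B$ such that*
$$\hat f=\sum_tw_t^0f(\theta_t),\qquad \frac1n\sum_t\omega_i(t/n)\,\mathrm{res}_t=\sum_tw^i_tf(\theta_t)\quad(i\ge1).$$
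*They satisfy $\sum_tw_t^i=\mathbf 1\{i=0\}$, $\sum_tw_t^it^{-j}=0$ for $1\le j\le k$, and $|w^i-\omega_i/n|\le K\delta_c/\sqrt n$.*

*Proof.* Let $\mathsf Q$ be the orthogonal projection onto the vectors of the form $y_t=\sum_{j=1}^k\alpha_j(T/t)^j$. The functions $x^{-1},\dots,x^{-k}$ are linearly independent on $[1,2]$. Riemann sums over $T\le t<2T$ therefore give $|y|^2\ge T|\alpha|^2/K$ when $T\ge K$.

On the other hand, $\sum_t|y_t|\le KT(\log c)|\alpha|$. By duality,
$$|\mathsf Q\omega_i|\le K\sqrt T\log c\le K\delta_c\sqrt n .$$
Thus $\iota=\omega_0-\mathsf Q\omega_0$ satisfies $|\iota|^2=n(1+O(K\delta_c^2))$. The least squares formulas give
$$w^0=\frac\iota{|\iota|^2},\qquad w^i=\frac1n\Big(\omega_i-\mathsf Q\omega_i-\frac{\langle\omega_i,\iota\rangle}{|\iota|^2}\iota\Big)\quad(i\ge1).$$
The linear constraints are immediate. For $i\ge1$ we have $\int_0^1\omega_i=0$, so $|\langle\omega_i,\iota\rangle|\le K(T+\delta_cn)\le K\delta_cn$. The norm bounds follow. ∎

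### 6.2 Proof of Theorem 3.3

Apply Theorem 3.1 to $(w^i,\omega_i)$, after dividing both by a constant. By Lemma 6.1, all the terms involving the $b_j$ cancel, and
$$\sum_tw_t^if(\theta_t)-\mathbf 1\{i=0\}f(\theta^*)=-\frac1n\sum_{t=T}^n\omega_i(t/n)\langle v_*,\xi_{t+1}\rangle+\mathcal E_i,$$
$$\mathbb E|\mathcal E_i|\le K\Big[\frac{\delta_c}{\sqrt n}+\frac{c^2\sqrt d}n+\Big(\frac{c^2d}n\Big)^{s/2}\Big].$$
Part (a) follows from (4.2).

For part (b), choose $a$ so large that each of the finitely many constants $K$ is $O(c^{1/3})$. The hypotheses then give $n\ge Kc^2d$ for large $n$, and $\sqrt n\,\mathbb E|\mathcal E_i|/\sigma\to0$.

The conditional variance of $\langle v_*,\xi_{t+1}\rangle$ is $\Gamma(\theta_t,Z_t)$, where
$$\Gamma=P\big[\langle v_*,H+\nu\rangle^2\big]-\langle v_*,h+\nu\rangle^2 .$$
Expanding the square shows that $\bar\Gamma(\theta^*)=\sigma^2$. Lemma 4.1 applies with $a=b=2$, $r=1$ and $u_1=u_2=v_*$. In particular, $\bar\Gamma$ is $K$-Lipschitz. With $\Psi=\Gamma+\nu_\Gamma$, equation (2.2) gives
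$$\begin{aligned}\Gamma(\theta_t,Z_t)-\bar\Gamma(\theta_t)={}&\big[\Psi(\theta_t,Z_t)-\Psi(\theta_{t+1},Z_{t+1})\big]+\big[\Psi(\theta_{t+1},Z_{t+1})-\Psi(\theta_t,Z_{t+1})\big]\\&+\big[\Psi(\theta_t,Z_{t+1})-P\Psi(\theta_t,Z_t)\big].\end{aligned}$$
The first bracket telescopes, and its terms have $L^1$ norm at most $K$ by Lemma 4.3. The second has $L^1$ norm at most $K\varepsilon_t$ by (4.1). The third is a martingale difference of $L^2$ norm at most $K$.

Fix $\omega=\sum_{i=0}^B\alpha_i\omega_i$ with $|\alpha|=1$, so that $\int_0^1\omega^2=1$. Summation by parts and Proposition 4.4 give
$$\mathbb E\Big|\frac1{n\sigma^2}\sum_{t=T}^n\omega(t/n)^2\,\Gamma(\theta_t,Z_t)-1\Big|\le K\big(\varepsilon_T^{1/2}+c^{-1}+n^{-1/2}\big)\to0 .$$
By (4.2), the fourth moments of the variables $\omega(t/n)\langle v_*,\xi_{t+1}\rangle/(\sigma\sqrt n)$ sum to at most $K/n\to0$.

The row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the conditional variances sum to $1$ in probability and the fourth moments sum to $0$ in the limit [9, Corollary 3.1]. By the Cramér–Wold device, the $B+1$ normalized sums converge to independent standard Gaussians. This proves both assertions of part (b). ∎

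## 7 Proof of the Lower Bound

We use the packing construction for smooth functionals from [21, 12], with the functional placed inside the sampling kernel.

Write $\theta=(\theta^0,\theta')$ and $z=(z^0,z')$, separating the first coordinate. Under $P_\theta$, let the coordinates of the next observation be independent signs, independent of the current state, with
$$\mathbb Ez'=m,\qquad \mathbb Ez^0=m_0+\Phi(\theta').$$
Suppose that $|m|\le1/16$, $|m_0|\le1/4$ and $\|\nabla^j\Phi\|_{\rm op}\le1/8$ for $0\le j\le s$.

Let $R$ be the same law with $z^0$ fair. Then $\kappa=1+z^0(m_0+\Phi(\theta'))$, where $z$ denotes the new observation. Take $|v|_z=|v|+|\langle v,z\rangle|$. Assumptions 2.1 and 2.3 are immediate, and Assumption 2.2 follows from Hoeffding's inequality. Moreover,
$$\theta^*=(m_0+\Phi(m),m),\qquad \langle h(\theta),\theta-\theta^*\rangle\ge|\theta-\theta^*|^2/2 .$$
All the assumptions therefore hold with $M=M(s)$.

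*The term $n^{-1/2}$.* Take $\Phi=0$, $m=0$ and $m_0\in\{0,1/(4\sqrt n)\}$. The Kullback–Leibler divergence between the two experiments is at most $1/16$. By Pinsker's inequality, every test has average error at least $1/4$. This also settles $d\le8$.

*The term $(d/n)^{s/2}$.* Let $D=d-1\ge8$ and $N=\lfloor D/8\rfloor$. By the Varshamov–Gilbert bound [28, Lemma 2.9], there are $2^N$ vectors in $\{-1,1\}^D$ at mutual Hamming distance at least $D/8$. Multiply them by $a=1/(16\sqrt n)$ and label them $m_{\mathbf b}$, for $\mathbf b\in\{0,1\}^N$. Their mutual distances are at least $2\epsilon$, where $\epsilon=a\sqrt{D/8}$.

Let $\chi$ be smooth, with $\chi(0)=1$ and support in $(-1,1)$. Define
$$\Phi_i(\theta')=c_s'\,\epsilon^s\sum_{\mathbf b}\mathbf b_i\,\chi\big(|\theta'-m_{\mathbf b}|^2/\epsilon^2\big).$$
The summands have disjoint supports. Hence $\Phi_i$ is admissible when $c'_s$ is small enough in terms of $s$.

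Draw $\mathbf b$ uniformly and take $m=m_{\mathbf b}$, $m_0=0$. Let $\mathbf Y$ collect the $n$ observed vectors $z'$. Since the bits are independent, the mutual informations satisfy
$$\sum_iI(\mathbf b_i;\mathbf Y)\le I(\mathbf b;\mathbf Y)\le nDa^2\le N/16 .$$
Choose $i$ with $I(\mathbf b_i;\mathbf Y)\le1/16$, and take $\Phi=\Phi_i$. By Pinsker's inequality, the laws of $\mathbf Y$ given $\mathbf b_i=0$ and given $\mathbf b_i=1$ are within $1/2$ in total variation.

The function $\Phi_i$ does not depend on $\mathbf b$. The whole interaction, including the adaptive choices and the observations $z^0$, can therefore be simulated from $\mathbf Y$ and independent randomness. Thus every procedure misidentifies $\mathbf b_i$ with average probability at least $1/4$. Since $f(\theta^*)=c'_s\epsilon^s\,\mathbf b_i$, its error is at least $c'_s\epsilon^s/2$ with probability at least $1/4$ for some $\mathbf b$.

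Taking the larger of the two bounds proves Theorem 3.4. ∎

## 8 Conclusion

An online algorithm driven by a controlled Markov chain has a bias that follows a polynomial in its step size, up to an error of order $(d/n)^{s/2}$. A least squares fit to one trajectory removes this bias and gives root-$n$ confidence intervals for $d=o(n^{1-1/s})$. The exponent is optimal, and the smoothness of the feedback is enough to determine it.

The analysis uses harmonic step sizes with a large constant, a strongly stable mean field, and features with bounded directional moments. The last condition excludes one-hot features. We have not optimized the polynomial dependence on $M$. It would be of interest to treat two-timescale actor-critic methods and chains that mix only polynomially fast.

## Appendix A. The Poisson Equation in State-Dependent Norms

*Proof of Lemma 4.1.* Fix $\theta$ and write $P=P_\theta$, $\pi=\pi_\theta$. Iterating (2.1) gives
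$$\big(P^t|v|_\cdot^q\big)^{1/q}(z)\le(1-1/M)^t|v|_z+M^2|v|,\qquad \big(\pi|v|_\cdot^q\big)^{1/q}\le M^2|v| .$$

Let $\mathcal G(z)$ be a product of at most $2s$ factors of the form $|v|_z$ or $G(\theta,z)$. Let $\mathcal G_0\le\mathcal G$ be the same product with these factors replaced by $|v|$ and $1$. If $|g|\le\mathcal G$, Hölder's inequality with $q=4s$ gives $P^tg^2\le K\mathcal G^2$ and $\pi g^2\le K\mathcal G_0^2$.

Put $N_tg=P^tg-\pi g$. The Cauchy–Schwarz inequality for the measure $|P^t(z,\cdot)-\pi|$ and Assumption 2.1 give
$$|\pi g|\le K\mathcal G_0,\qquad |N_tg(z)|\le Ke^{-t/(2M)}\mathcal G(z). \tag{A.1}$$

Fix $v_1,\dots,v_j$. For a nonempty set $I\subset\{1,\dots,j\}$, define
$$P_Ig(z)=\int\nabla^{|I|}\kappa(\theta,z,z')[v_I]\,g(z')\,R(z,dz').$$
Differentiating $P_\theta1=1$ shows that $P_I$ annihilates constants. Assumption 2.3 and (2.1) for $R$ give
$$|P_Ig|\le K\mathcal G\prod_{i\in I}|v_i|_z, \tag{A.2}$$
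as long as the total number of factors is at most $2s$. This holds below because $a+b+r\le2s$.

By Leibniz's rule,
$$\nabla^j(P^tU)[v_1,\dots,v_j]=\sum P^{n_0}P_{I_1}P^{n_1}\cdots P_{I_l}P^{n_l}\,\nabla^{|I_0|}U[v_{I_0}].$$
The sum runs over ordered partitions $(I_0,\dots,I_l)$ of $\{1,\dots,j\}$ in which only $I_0$ may be empty, and over $n_0+\dots+n_l=t-l$. Since each $P_I$ annihilates constants, we may replace $P^{n_i}$ by $N_{n_i}$ for $i\ge1$. We also split $P^{n_0}=N_{n_0}+\pi$.

Now let $\mathcal G$ be the right side of the hypothesis of the lemma. By (A.1) and (A.2), the terms containing $N_{n_0}$ total at most $K(1+t)^se^{-t/(2M)}\mathcal G(z)$.

The terms containing $\pi$ do not depend on $z$. They form the partial sum over $n_1+\dots+n_l\le t-l$ of an absolutely convergent series. That series is bounded by $K\mathcal G_0$, and its tail is bounded by $Ke^{-t/(4M)}\mathcal G_0$.

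Thus, for every $j\le r$, the derivative $\nabla^j(P^tU)$ converges uniformly in $\theta$, with error at most $Ke^{-t/(4M)}\mathcal G(z)$. Its limit is therefore $\nabla^j\bar U$, and the series defining $\nu_U$ can be differentiated term by term. Summing over $t$ gives the bounds for $\nu_U$, and $t=1$ gives those for $PU$. ∎

For a function $g$ that does not depend on $\theta$, the case $j=1$ reads
$$\nabla(\pi_\theta g)[v_1]=\sum_{t\ge0}\pi P_{\{1\}}N_tg. \tag{A.3}$$

## Appendix B. Proofs of Corollary 3.5 and Proposition 3.6

*Proof of Corollary 3.5.* From $z=(x,a,x',a')$ the chain moves to $(x',a',x'',a'')$. It inherits Assumption 2.1 from the state-action chain. Let $R$ draw $a''$ uniformly, so that $\kappa=|\mathcal A|\,\varpi_\theta(a''|x'')$.

Define seminorms in $v$ by
$$E_0(v,z)=\max_b|\langle v,\phi(x,b)\rangle|+\max_b|\langle v,\phi(x',b)\rangle|,$$
$$E_{i+1}(v,z)^q=\int\max_{a''}E_i\big(v,(x',a',x'',a'')\big)^q\,\mathsf T(dx''|x',a').$$
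Each is at most $2M_0\sqrt d\,|v|$. Moreover, $E_i^q$ is the mean of $E_0^q$ after $i$ steps under the policy that attains the maxima. Condition 3 therefore gives $E_m\le2M_0|v|$ for $m=\tau+1$. Set
$$|v|_z=|v|+\sum_{i=0}^{m-1}(1+1/m)^iE_i(v,z).$$
However $a''$ is drawn, Minkowski's inequality bounds the $L^q$ norm of $|v|_{z'}$ by $(1+1/m)^{-1}|v|_z+(1+6M_0)|v|$. This proves Assumption 2.2.

The bounds on $H$ follow from $|v|_z\ge E_0(v,z)$. Differentiating the softmax gives
$$|\nabla^j\kappa[v_1,\dots,v_j]|\le C_j|\mathcal A|\,\beta^j\prod_i|v_i|_{z'},$$
with $C_j$ depending only on $j$. This proves Assumption 2.3.

Write $h(\theta)=A_\theta\theta-g_\theta$, where $A_\theta=\mathbb E[\phi(\phi-\gamma\phi')^\top]$ and $g_\theta=\mathbb E[r\phi]$ under $\pi_\theta$. By stationarity and the Cauchy–Schwarz inequality,
$$\langle v,A_\theta v\rangle\ge(1-\gamma)\mathbb E\langle v,\phi\rangle^2\ge|v|^2/M_0^2 .$$
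Condition 3 gives $|g_\theta|\le M_0$. Brouwer's theorem, applied to $\theta\mapsto A_\theta^{-1}g_\theta$, yields a zero $\theta^*$ of $h$ with $|\theta^*|\le M_0^3$.

By (A.1)–(A.3) and the factor $\beta$ in $\nabla\kappa$,
$$\langle v,\nabla h(\theta)v\rangle\ge(M_0^{-2}-K\beta)|v|^2 .$$
Assumption 2.4 follows when $\beta\le1/(2KM_0^2)$.

For TD(0), suppose the moment bound holds in stationarity. Then, from any initial state,
$$\mathbb E|\langle v,\phi(x_\tau)\rangle|^q\le(M_0|v|)^q\big(1+d^{q/2}M_0e^{-\tau/M_0}\big).$$
This gives condition 3 with $\tau=O(sM_0\log(M_0d))$. The final assertion follows because $c^5d/n^{1-1/s}\le n^{-(\delta-1/s)/6}$. ∎

*Proof of Proposition 3.6.* Let the state be $x=(y,\varsigma)\in\{0,1\}\times\{-1,1\}^{d-1}$. At each step it is kept with probability $1/2$ and is otherwise redrawn uniformly. Put
$$\phi(x)=(1,\sqrt2\,y\varsigma),\qquad r(x)=2y-1,\qquad r_0=1,$$
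and let $\mathbf e$ be the first coordinate vector. Then
$$\mathbb E\phi=\mathbf e,\qquad \mathbb E[\phi\phi^\top]=I,\qquad \mathbb E[r\phi]=0,\qquad A=(1-\tfrac\gamma2)I-\tfrac\gamma2\mathbf e\mathbf e^\top,\qquad \theta^*=0 .$$

For $z=(x,x')$, take $|v|_z=|v|+|\langle v,\phi(x)\rangle|+\alpha|\langle v,\phi(x')\rangle|$, with $\alpha$ so large that $1+2^{-1/q}\alpha<\alpha$. By Khintchine's inequality, the next state $x''$ satisfies
$$\|\langle v,\phi(x'')\rangle\|_q\le2^{-1/q}|\langle v,\phi(x')\rangle|+C_q|v| .$$
This gives (2.1), and all the assumptions hold with $M$ independent of $d$.

Here $F(\theta)=\langle\mathbf e,\theta\rangle$ and $LF=(1-\gamma)F$. Equation (5.6) gives $b_1=\bar\psi_1(0)/(1-\gamma-1/c)$, and (5.3) gives $\psi_1=d^{-1}\langle\mathbf e,\nabla\nu[H]\rangle$. Since $\mathbb E[\phi(x_i)-\mathbf e\mid x_0]=2^{-i}(\phi(x_0)-\mathbf e)$,
$$d\,\bar\psi_1(0)=-\sum_{i\ge1}\mathbb E\big[r(x_0)\langle\phi(x_i)-\gamma\phi(x_{i+1}),\phi(x_0)\rangle\big]=-(1-\tfrac\gamma2)(d-1).$$

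Apply Theorem 3.1 with uniform weights, rescaled by a constant. The martingale and the remainder are $O(n^{-1/2}+(d/n)^{3/2})=o(d/n)$ in $L^1$. The average of $n/t$ over $T\le t\le n$ tends to $(\log c)/(1-1/c)$. Therefore
$$\frac nd\big(\bar f-f(\theta^*)\big)\longrightarrow-\frac{(1-\gamma/2)\,c\log c}{(1-\gamma-1/c)(1-1/c)}$$
in probability. ∎
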